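# Gaussian Fluctuations and Perfect Simulation by Blocks for Conditional Boolean Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Boolean model conditioned on data can be simulated perfectly, but the cost may grow very quickly with the amount of data. We consider a Boolean model with bounded grains, observed locally and homogeneously throughout a large cube, the data being generated by the model itself. At every intensity and in every dimension, we prove that the conditional distribution of an additive or stabilizing functional of the whole cube is asymptotically Gaussian. Moreover this distribution is asymptotically unchanged if the cube is cut into blocks, growing arbitrarily slowly, and the data between the blocks are discarded. For finite-valued data, independent perfect simulation of the blocks therefore reproduces it in almost linear expected time. For the number of connected components of a model of equal balls observed on a lattice, the error tends to zero in total variation. The general theorem also covers noisy images and cluster processes with bounded clusters. No mixing of the conditional model is assumed. The proof uses instead the fact that the effect on the data of adding a grain can be simulated from the data alone.

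**Keywords:** BOOLEAN MODEL, CONDITIONAL BOOLEAN MODEL, CONDITIONAL CENTRAL LIMIT THEOREM, EDGE-EFFECTS, PERFECT SIMULATION, POISSON PROCESS, STOCHASTIC GEOMETRY

## 1 Introduction

This paper shows how perfect simulation of small conditional Boolean models can answer questions about very large ones.

A geologist who has observed whether each of many locations lies in sand wants the conditional distribution of the total volume of sand, or of the number of separate sand bodies. An image analyst asks similar questions about the objects behind a noisy image. In each case the conditional density is easy to write down, and its normalising constant is out of reach.

Lantuéjoul [1] simulated conditional Boolean models using spatial birth-and-death processes. Kendall and Thönnes [2] applied the Coupling from the Past of Propp and Wilson [3] to obtain perfect samples when a finite set of points must be covered. They named more general conditioning on data, edge-effects and connectivity constraints as the outstanding challenges. Related perfect samplers are given in [4, 5].

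These algorithms come with no useful bound on running time at a general intensity. For arbitrary data one should not expect such a bound: as the intensity tends to zero the conditional model seeks out covers with the fewest grains, and planar covering problems of this kind are NP-hard [6].

Nor is the conditional distribution well understood. Without conditioning, central limit theorems hold at every intensity [7, 8], because the germs are independent. With conditioning, the germs form a Gibbs process in a random environment supplied by the data. Limit theorems for Gibbs processes and related spin systems, such as [9, 10], rest on a decay of correlations which is verified only for restricted parameters.

We show that no such restriction is needed when the data come from the model. Suppose that the grains are bounded, and that the same kind of local observation is made in each unit cell of a cube of volume $v$. Let $H$ be an additive or stabilizing functional of the whole cube. We prove the following at every intensity and in every dimension.

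1. Given the data, $H$ is asymptotically Gaussian on the scale $\sqrt v$, with a variance which does not depend on the data.
2. Cut the cube into independent blocks whose size tends to infinity, however slowly, and discard the data in the corridors between them. On the scale $\sqrt v$ the conditional distribution of $H$ is asymptotically unchanged.
3. For finite-valued data, perfect simulation of the separate blocks consequently delivers this distribution, asymptotically, in almost linear expected time.

We know of no earlier result of type 1 or 2 which holds at every intensity in two or more dimensions. The second statement does not follow from the corridors being thin, since they hold far more than $\sqrt v$ observations. Indeed both statements fail for some very simple local data.

Several ingredients are borrowed. Our treatment of the conditional mean is a form of the superadditivity of Fisher information [11], combined with a block approximation in the manner of Newman [12]. Rydén [13] used separate blocks of data for estimation in hidden Markov chains. Identity (5) below is an analogue of Stam's formula for the score of a sum [14], and the behaviour of likelihood ratios under loss of information is the subject of Le Cam and Yang [15]. The step which replaces mixing is to add a sparse process of *clusters* of grains. We compute the resulting likelihood ratio both for the germs and for the data, and recover the conditional distribution from its Laplace transform on a cone.

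The next section describes the model, the algorithm and the results. The third section treats the conditional mean, the fourth the conditional distribution, and the fifth connected components. The last section sets out what remains open.

## 2 Conditional Simulation by Blocks

### 2.1 Germs and Data

Let $\nu$ be a finite measure on a standard Borel space $\mathcal K$ of marks. Let $\eta$ be a Poisson process on $\mathbb R^d\times\mathcal K$ of mean measure $\mu=\mathrm{Leb}\times\nu$. For a Boolean model the marks are compact grains and $\Xi=\bigcup_{(x,G)\in\eta}(x\oplus G)$.

Divide space into *cells* $z+[0,1)^d$, $z\in\mathbb Z^d$, and write $\tau_z\eta$ for $\eta$ translated by $-z$. A functional $f(\eta)$ has *range* $\rho$ if it depends only on the marked germs in cells $u$ with $|u|_\infty\le\rho$. It is *local* if it has finite range. We put $f_z=f(\tau_z\eta)$.

The data are variables $Y_z$, $z\in\mathbb Z^d$, with values in a standard Borel space $\mathcal S$. Given $\eta$ they are independent, and $Y_z$ has distribution $q(\tau_z\eta,\cdot)$, where the kernel $q$ has finite range $r$.

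**Definition 2.1 Stability under superposition.** *The data are stable under superposition if there is a probability kernel $k(y,\omega';\cdot)$, of range $r$ in $\omega'$, such that for all configurations $\omega,\omega'$*

$$q(\omega+\omega',\cdot)=\int q(\omega,dy)\,k(y,\omega';\cdot),$$

*and $k(y,\omega';\cdot)$ is the point mass at $y$ when $\omega'$ has no germs within range $r$.*

In other words, the data can be updated after adding known grains without knowing the grains already present. For uniformly bounded grains this holds in each of the following cases.

- $Y_z$ is the part of $\Xi$ in the closed cell $z$, or records which points of a periodic finite design are covered. The update takes a union.
- $Y_z$ gives the numbers of grains covering such points, possibly with independent additive noise. The update takes a sum.
- $Y_z$ is part of a noisy image, whose pixels are drawn independently from one distribution if covered and from another if not. The update redraws the pixels covered by the added grains.
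- The germs are the parents of a Cox cluster process with bounded displacements, and $Y_z$ is the pattern of offspring in cell $z$. The update adds the new offspring.

The window is $\Lambda_n=\{1,\dots,n\}^d$, of volume $v=n^d$. We write $Y_A=(Y_z)_{z\in A}$ and $\mathcal Y_n=\sigma(Y_{\Lambda_n})$. Limits are taken as $n\to\infty$ with the model fixed, and $\|\cdot\|$ is the $L^2$ norm.

### 2.2 The Quantities to be Predicted

For a local square-integrable $f$ set

$$U_n(f)=v^{-1/2}\sum_{z\in\Lambda_n}(f_z-\mathbb Ef).$$

If $f$ has range $\rho$ then, by independence of distant cells,

$$\operatorname{Var}\sum_{z\in A}f_z\le(4\rho+1)^d\,|A|\operatorname{Var}f\qquad\text{for finite }A.\tag{1}$$

**Definition 2.2 Asymptotic additivity.** *Let $H_n$ be square-integrable functionals of $\eta$, and put $Z_n=v^{-1/2}(H_n-\mathbb EH_n)$. We call $H_n$ asymptotically additive if for each $\varepsilon>0$ there is a local square-integrable $f$ with $\limsup\|Z_n-U_n(f)\|\le\varepsilon$. For vectors we require this of each coordinate.*

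The volume of $\Xi$ in the window and the number of germs are obvious examples. Section 5 shows that stabilizing functionals qualify too. Among them is the number of connected components, whether the model is subcritical, critical or supercritical.

### 2.3 The Block Sampler

For $m\le n$ put $b=\lfloor(n+2r)/(m+2r)\rfloor$, and define blocks

$$B_j=(m+2r)j+\Lambda_m\subseteq\Lambda_n,\qquad j\in\{0,\dots,b-1\}^d .$$

Let $B_j^+$ be $B_j$ enlarged by $r$ cells on every side, and let $\mathcal Y_{n,m}$ be generated by the data in the blocks. The sets $B_j^+$ are disjoint. Hence given $\mathcal Y_{n,m}$ the configurations in the $B_j^+$ are independent, each conditioned only on the data of its own block, and the remaining cells are unconditioned. For finite $\mathcal S$ the following algorithm therefore samples exactly from the distribution of $\eta$ given $\mathcal Y_{n,m}$.

**Algorithm 2.3 BlockSampler**

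```
BlockSampler(n, m, y):
   for each block B_j
      repeat
         ω_j ← Poisson process in the cells of B_j^+
         y'  ← data on B_j generated from ω_j
         until y' agrees with y on B_j
   ω_rest ← Poisson process in the other cells
   return ω_rest + Σ_j ω_j
```

The inner loop may be replaced by any perfect sampler for one block, such as those of [2, 5] for the data to which they apply. Perfection is valuable here. There are about $v/m^d$ blocks, so a fixed bias in each could swamp fluctuations of order $\sqrt v$.

Write $\mathcal L(\cdot\mid\cdot)$ for conditional distribution. Let $\beta(Q,Q')$ be the supremum of $|Q\varphi-Q'\varphi|$ over 1-Lipschitz functions $\varphi$ bounded by 1. This metric induces weak convergence.

**Theorem 2.4** *Suppose that the data are generated as in Section 2.1 and are stable under superposition. Let $H_n$ be an asymptotically additive sequence with values in $\mathbb R^p$, and put $S_n=\mathbb E[Z_n\mid\mathcal Y_n]$. Then the covariance matrix of $Z_n-S_n$ converges to a possibly singular matrix $\Gamma$, and the following hold.*

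*(i) $\beta\big(\mathcal L(Z_n\mid\mathcal Y_n),\,N(S_n,\Gamma)\big)\to0$ in probability.*

*(ii) If $m_n\to\infty$ and $m_n/n\to0$, then $\beta\big(\mathcal L(Z_n\mid\mathcal Y_n),\,\mathcal L(Z_n\mid\mathcal Y_{n,m_n})\big)\to0$ in probability.*

**Corollary 2.5** *Suppose in addition that $\mathcal S$ is finite, and let $w_n\to\infty$ arbitrarily slowly. Then $m_n$ can be chosen, independently of $H_n$, so that (ii) holds and Algorithm 2.3 samples the window using an expected number $O(v\,w_n)$ of draws of single cells and single data values. The expectation includes the average over the data.*

**Proof:** A block with data $y$ requires $1/\mathbb P[Y_{\Lambda_m}=y]$ trials on average. Averaging over $y$ gives at most $|\mathcal S|^{m^d}$ trials. The enlarged blocks contain at most $(n+2r)^d$ cells in all. So it suffices to let $m_n\to\infty$ with $m_n/n\to0$ and $|\mathcal S|^{m_n^d}\le w_n$. □

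In the setting of [2], where the data concern coverage of points, we can say more.

**Theorem 2.6** *Consider a Boolean model of balls of any fixed radius and any positive intensity in $\mathbb R^d$. Let $Y_z$ record whether the lattice point $z$ is covered. Let $H_n$ be the number of connected components of the union of the balls centred in the cells of $\Lambda_n$. Then Theorem 2.4 applies with $\Gamma>0$. Moreover, for $m_n$ as in (ii),*

$$d_{TV}\big(\mathcal L(H_n\mid\mathcal Y_n),\,\mathcal L(H_n\mid\mathcal Y_{n,m_n})\big)\to0\quad\text{in probability.}$$

Thus the block sampler can be coupled to a perfect simulation given *all* the data so that, with probability tending to one, the two have exactly the same number of components.

### 2.4 A Parity Example

Stability under superposition cannot simply be dropped. The following is the noiseless case of synchronization on a grid [16].

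Take $\nu(\mathcal K)=\log2$, and let $X_z$ be $1$ or $-1$ according as cell $z$ contains a germ or not. These signs are independent and fair. Observe $Y_z=(X_zX_{z+e_1},\dots,X_zX_{z+e_d})$ and take $H_n=\sum_{z\in\Lambda_n}X_z$. The data determine the signs in the window up to a global flip. So $\mathcal L(Z_n\mid\mathcal Y_n)$ is uniform on $\{\pm|Z_n|\}$, and (i) fails.

Now flip the signs in the enlarged blocks of one half of the window. This preserves the block data and the joint distribution of the signs. Up to a negligible error it changes $Z_n=Z'+Z''$ into $Z'-Z''$, where $Z',Z''$ are asymptotically independent Gaussians. Hence the block data do not determine $|Z_n|$, even asymptotically, and (ii) fails too.

## 3 The Conditional Mean

This section does not use stability under superposition. Put $S_n(f)=\mathbb E[U_n(f)\mid\mathcal Y_n]$.

**Lemma 3.1** *Let $f$ be local and square-integrable. Then $J(f)=\lim\mathbb ES_n(f)^2$ exists, and:*

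*(a) for each $\varepsilon>0$ there are $m$ and a bounded centred function $F$ of the data in $\Lambda_m$ such that $T_n=v^{-1/2}\sum_jF(Y_{B_j})$ satisfies $\|S_n(f)-T_n\|\le\varepsilon$ for all large $n$;*

*(b) $S_n(f)$ converges in distribution to $N(0,J(f))$;*

*(c) if $m_n\to\infty$ and $m_n/n\to0$, then $\|S_n(f)-\mathbb E[U_n(f)\mid\mathcal Y_{n,m_n}]\|\to0$.*

**Proof:** For finite $A\subset\mathbb Z^d$ define

$$s_A=\sum_{z\in\mathbb Z^d}\mathbb E[f_z-\mathbb Ef\mid Y_A],\qquad V_m=\mathbb Es_{\Lambda_m}^2 .$$

Only sites within a fixed distance of $A$ contribute to the sum. By (1) and Jensen's inequality, $V_m=O(m^d)$ and

$$\|S_n(f)-v^{-1/2}s_{\Lambda_n}\|^2=O(1/n).$$

The variables $s_{B_j}$ are independent, centred and identically distributed, and $\mathbb E[s_{\Lambda_n}\mid Y_{B_j}]=s_{B_j}$. Expanding the square therefore gives

$$\Big\|s_{\Lambda_n}-\sum_js_{B_j}\Big\|^2=V_n-b^dV_m .\tag{2}$$

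Since the left side is non-negative, $\liminf_nV_n/n^d\ge V_m/(m+2r)^d$ for every $m$. Taking the upper limit in $m$ shows that $V_n/n^d$ converges. Its limit is $J(f)$.

After division by $v$, the right side of (2) tends to $J(f)-V_m/(m+2r)^d$, which is small for large $m$. Fix such an $m$ and approximate $s_{\Lambda_m}$ in $L^2$ by a bounded centred $F$. This proves (a). Part (b) follows from (a) and the central limit theorem for independent summands.

In case (c), $b^dV_{m_n}/v\to J(f)$. By (2), $S_n(f)$ is then within $o(1)$ in $L^2$ of a $\mathcal Y_{n,m_n}$-measurable variable. The best such approximation is $\mathbb E[U_n(f)\mid\mathcal Y_{n,m_n}]$. □

## 4 The Conditional Distribution

We now assume stability under superposition. To identify the conditional distribution we need a family of perturbations of $\eta$ which meets three requirements.

1. Each perturbation acts by adding grains.
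2. Its likelihood ratio is asymptotically log-normal, both for the germs and for the data.
3. The family is rich enough to detect every local functional.

### 4.1 Adding grains

Let $g\ge0$ be a bounded measurable function on $\mathbb R^d\times\mathcal K$ which vanishes outside finitely many cells. Set

$$e_g(\eta)=\exp\Big(-\int g\,d\mu\Big)\prod_{x\in\eta}(1+g(x)).$$

This is a local square-integrable functional of mean one. It is the density, with respect to the distribution of $\eta$, of a Poisson process of mean measure $(1+g)\mu$. So if $\zeta$ is an independent Poisson process of mean measure $g\mu$, then

$$\mathbb E\,\Phi(\eta+\zeta)=\mathbb E[e_g(\eta)\Phi(\eta)]\qquad\text{for bounded measurable }\Phi.\tag{3}$$

Let $\mathcal C$ be the cone of finite sums $\sum_ic_ie_{g_i}$ with $c_i\ge0$. The third requirement is a variant of a familiar fact [17, Chapter 18].

**Lemma 4.1** *Every square-integrable functional of range $\rho$ is an $L^2$ limit of differences of members of $\mathcal C$ of range $\rho$.*

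**Proof:** Let $h\in L^2$ have range $\rho$ and be orthogonal to every $e_g$ with $g$ supported in the cells $|u|_\infty\le\rho$. Fix such a $g$ with $g\le1$. The function

$$s\mapsto\mathbb E\Big[h\prod_{x\in\eta}(1+sg(x))\Big]$$

is entire, since the number of germs in these cells has all exponential moments. It vanishes for $s\ge0$, and hence at $s=-1$. Take $g=1-e^{-w}$ with $w\ge0$. We find that the finite measures $h^+\,d\mathbb P$ and $h^-\,d\mathbb P$, on configurations in these cells, have the same Laplace functional. They therefore coincide, and $h=0$. □

### 4.2 The intermediate process

Fix $f=\sum_ic_ie_{g_i}\in\mathcal C$ and $n$. We build a process $\xi_t$, $0\le t\le1$, of extra grains, independent of $(\eta,Y)$ and starting empty. For each $z\in\Lambda_n$ and each $i$, independent Poisson clocks ring at rate $c_iv^{-1/2}$. At each ring we add a fresh Poisson process of mean measure $g_i\mu$, translated by $z$.

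In this subsection $Y$ stands for $Y_{\Lambda_n}$. Given $(\eta,Y,\xi_t)$, draw $Y^t_z$ from $k(Y_z,\tau_z\xi_t;\cdot)$, independently for $z\in\Lambda_n$. By Definition 2.1, given $(\eta,\xi_t)$ the vector $Y^t$ is distributed as data generated by $\eta+\xi_t$. Let $P_t$ be the distribution of $Y^t$.

Conditioning on the total number of rings shows that $t\mapsto P_t$ is continuously differentiable in total variation norm. Conditioning on the clocks, and using (3), shows that $P_t\ll P_0$.

Let $\varphi$ be a bounded function of the data, and let $\Phi(\omega)$ be its expectation when the configuration is $\omega$. Write $\zeta_{i,z}$ for a fresh addition of type $i$ at $z$. The forward equation for $\xi_t$, followed by (3), gives

$$\frac d{dt}P_t\varphi=v^{-1/2}\sum_{z,i}c_i\,\mathbb E\big[\Phi(\eta+\xi_t+\zeta_{i,z})-\Phi(\eta+\xi_t)\big]=\mathbb E\big[U_n(f)\,\varphi(Y^t)\big].\tag{4}$$

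Here $U_n(f)$ is evaluated at the *unperturbed* process $\eta$. Now $Y^t$ is constructed from $Y$ and independent randomness, so $\mathbb E[\varphi(Y^t)\mid\eta,Y]$ depends on $Y$ alone. Consequently

$$\frac d{dt}P_t\varphi=\mathbb E\big[S_n(f)\,\varphi(Y^t)\big].\tag{5}$$

This is the point of stability under superposition. The derivative at every time $t$ is expressed through the conditional mean at time $0$, which Lemma 3.1 controls.

**Lemma 4.2** *For $f\in\mathcal C$, the densities $L_n=dP_1/dP_0$, evaluated at $Y$, are uniformly integrable, and*

$$L_n-\exp\big(S_n(f)-\tfrac12J(f)\big)\to0\quad\text{in probability.}$$

**Proof:** Abbreviate $S_n(f)$ and $J(f)$ to $S_n$ and $J$. Fix $\varepsilon\in(0,1)$, take $T_n$ from Lemma 3.1(a), and put $\alpha_n=\mathbb E[S_nT_n(Y)]$. There is a constant $C$, independent of $\varepsilon$, such that for large $n$

$$\|T_n(Y)\|\le C,\qquad|\alpha_n|\le C,\qquad|\alpha_n-J|\le C\varepsilon .$$

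We first show that the extra grains shift $T_n$ by an almost deterministic amount. Write

$$\Delta_t=T_n(Y^t)-T_n(Y)=v^{-1/2}\sum_j\big(F(Y^t_{B_j})-F(Y_{B_j})\big).$$

Each summand is bounded. It vanishes unless $\xi_t$ has a germ in $B_j^+$, an event of probability $O(v^{-1/2})$. Summands belonging to blocks more than a fixed distance apart are independent. Hence $\operatorname{Var}\Delta_t=O(v^{-1/2})$, uniformly in $t$.

Apply (5) to $\varphi=T_n$, which is bounded for each $n$. Since $S_n$ is centred,

$$\frac d{dt}\mathbb E\Delta_t=\alpha_n+\mathbb E[S_n\Delta_t]=\alpha_n+O(v^{-1/4}).$$

As $\Delta_0=0$, it follows that $\sup_t\|\Delta_t-t\alpha_n\|\to0$.

Using (5) again, for large $n$, all $t\in[0,1]$ and all bounded $\varphi$,

$$\begin{aligned}\Big|\frac d{dt}P_t\varphi-P_t\big[(T_n-t\alpha_n)\varphi\big]\Big|&=\Big|\mathbb E\big[(S_n-T_n(Y)-\Delta_t+t\alpha_n)\,\varphi(Y^t)\big]\Big|\\&\le2\varepsilon\sup|\varphi|.\end{aligned}\tag{6}$$

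We integrate this approximate differential equation. For $K>0$ and $|\varphi|\le1$ set

$$\varphi_t=\varphi\,\mathbf 1_{\{|T_n|\le K\}}\exp\big((1-t)T_n-\tfrac12(1-t^2)\alpha_n\big).$$

Then $\partial_t\varphi_t=-(T_n-t\alpha_n)\varphi_t$ and $|\varphi_t|\le e^{K+C}$. So (6) bounds the derivative of $P_t\varphi_t$ in absolute value by $2\varepsilon e^{K+C}$. Integrating over $[0,1]$ and taking the supremum over $\varphi$ gives

$$\mathbb E\Big[\big|L_n-e^{T_n-\alpha_n/2}\big|\,;\,|T_n|\le K\Big]\le2\varepsilon e^{K+C}.$$

Also $\mathbb P[|T_n|>K]\le C^2/K^2$, while $\|S_n-T_n\|\le\varepsilon$ and $|\alpha_n-J|\le C\varepsilon$. Choosing first $K$ large and then $\varepsilon$ small proves the convergence in probability.

By Lemma 3.1(b), $L_n$ now converges in distribution to a log-normal variable of mean one. Since $L_n\ge0$ and $\mathbb EL_n=1$, the sequence is uniformly integrable. □

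### 4.3 From likelihood ratios to conditional distributions

**Lemma 4.3** *Let $f^1,\dots,f^p\in\mathcal C$. Let $U_n$ and $S_n$ be the vectors with coordinates $U_n(f^i)$ and $S_n(f^i)$. Then the covariance matrix of $U_n-S_n$ converges to some $\Gamma$, and*

$$\beta\big(\mathcal L(U_n\mid\mathcal Y_n),N(S_n,\Gamma)\big)\to0\quad\text{in probability.}$$

**Proof:** Choose $\hat r\ge r$ at least as large as the range of every $f^i$. Define augmented data $\hat Y_z$, consisting of $Y_z$ together with the restriction of $\tau_z\eta$ to the cells $|u|_\infty\le\hat r$. These data are again stable under superposition. They determine $U_n$, which is therefore its own conditional mean.

By Lemma 3.1 and polarization, the covariance matrices of $U_n$ and $S_n$ converge, say to $\Sigma$ and $J$. The covariance matrix of $U_n-S_n$ then converges to $\Gamma=\Sigma-J$.

Fix $\theta\in(0,\infty)^p$, so that $\sum_i\theta_if^i\in\mathcal C$. Apply Lemma 4.2 to this functional twice, once for each kind of data. The resulting densities satisfy

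$$\begin{aligned}\hat L_n&=\psi(U_n)+o_P(1),\qquad\text{where }\psi(x)=\exp(\theta\cdot x-\tfrac12\theta\cdot\Sigma\theta),\\ L_n&=\exp(\theta\cdot S_n-\tfrac12\theta\cdot J\theta)+o_P(1).\end{aligned}$$

Both come from the same perturbation of $\eta$, and $Y$ is part of $\hat Y$. Hence $L_n=\mathbb E[\hat L_n\mid\mathcal Y_n]$.

Write $Q_n=\mathcal L(U_n\mid\mathcal Y_n)$. The variable $\psi(U_n)$ need not be integrable, so we truncate:

$$\mathbb E\big|L_n-Q_n(\psi\wedge K)\big|\le\mathbb E\big|\hat L_n-\psi(U_n)\wedge K\big|\le\delta(K)+o(1).\tag{7}$$

Here $\delta(K)=\sup_n\mathbb E(\hat L_n-K)^+$ tends to zero as $K\to\infty$, by uniform integrability.

Since $U_n$ is bounded in $L^2$, the pairs $(S_n,Q_n)$ are tight, with the weak topology on the second coordinate. Let $(S,Q)$ be any subsequential limit in distribution. From (7),

$$\mathbb E\Big[\big|\exp(\theta\cdot S-\tfrac12\theta\cdot J\theta)-Q(\psi\wedge K)\big|\wedge1\Big]\le\delta(K).$$

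Letting $K\to\infty$, we obtain almost surely

$$\int e^{\theta\cdot x}\,Q(dx)=\exp\big(\theta\cdot S+\tfrac12\theta\cdot\Gamma\theta\big).\tag{8}$$

With probability one, (8) holds for all rational $\theta\in(0,\infty)^p$ at once. The left side is convex in $\theta$, so it is then finite and continuous on the whole open orthant, and (8) holds there. A probability measure is determined by its Laplace transform on an open set where the transform is finite. (Tilt by a point of the set, and use uniqueness for moment generating functions.) Thus $Q=N(S,\Gamma)$.

This is true of every subsequential limit, and $(s,Q)\mapsto\beta(Q,N(s,\Gamma))$ is continuous. The lemma follows. □

### 4.4 Proof of Theorem 2.4

For a scalar sequence $Z_n$ put $R_n=Z_n-\mathbb E[Z_n\mid\mathcal Y_n]$. Call the sequence *regular* if $\gamma=\lim\mathbb ER_n^2$ exists and is finite, and

$$\mathbb E\big|\mathbb E[e^{iR_n}\mid\mathcal Y_n]-e^{-\gamma/2}\big|\to0 .$$

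The map $Z_n\mapsto R_n$ is a contraction in $L^2$, and $x\mapsto e^{ix}$ is Lipschitz. Regularity is therefore preserved under limits in the seminorm $\limsup\|\cdot\|$.

Lemma 4.3 with $p=2$ shows that $U_n(f^1-f^2)$ is regular for $f^1,f^2\in\mathcal C$. By Lemma 4.1 and (1), $U_n(f)$ is regular for every local square-integrable $f$. Hence $Z_n$ is regular whenever $H_n$ is a scalar asymptotically additive sequence.

In the vector case, apply this to $\theta\cdot Z_n$ for each $\theta\in\mathbb R^p$. The covariance matrix of $R_n=Z_n-S_n$ converges to some $\Gamma$, and

$$\mathbb E[e^{i\theta\cdot R_n}\mid\mathcal Y_n]\to e^{-\theta\cdot\Gamma\theta/2}\quad\text{in }L^1.\tag{9}$$

The random measures $\mathcal L(R_n\mid\mathcal Y_n)$ are tight. By (9), applied to rational $\theta$, every subsequential limit is almost surely $N(0,\Gamma)$. Since $\beta$ is translation invariant, this proves (i).

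For (ii), put $S_n'=\mathbb E[Z_n\mid\mathcal Y_{n,m_n}]$. Lemma 3.1(c) and Definition 2.2 give $\|S_n-S_n'\|\to0$. As $\mathcal Y_{n,m_n}\subseteq\mathcal Y_n$, we may take a further conditional expectation in (9) and then replace $R_n$ by $Z_n-S_n'$. The argument just given shows that

$$\beta\big(\mathcal L(Z_n\mid\mathcal Y_{n,m_n}),N(S_n',\Gamma)\big)\to0\quad\text{in probability.}$$

Finally $\beta(N(S_n,\Gamma),N(S_n',\Gamma))\le|S_n-S_n'|$, so (ii) follows from (i). □

## 5 Connected Components

### 5.1 Stabilizing functionals

For each finite box $A\subset\mathbb Z^d$ let $H(A)$ be a square-integrable functional of the cells in $A$, with $H(A+z)(\eta)=H(A)(\tau_z\eta)$. Let $\Delta(A)$ be the decrease in $H(A)$ when the contents of cell $0$ are replaced by an independent copy. Call $H$ *stabilizing* if $\sup_A\|\Delta(A)\|<\infty$ and $\Delta(A)$ converges in $L^2$, to $\Delta$ say, as the distance from $0$ to the complement of $A$ tends to infinity.

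The next proof uses the martingale method of Penrose [7].

**Lemma 5.1** *If $H$ is stabilizing then $H(\Lambda_n)$ is asymptotically additive.*

**Proof:** Let $\mathcal F_z$ be generated by the cells up to and including $z$ in lexicographic order, and $\mathcal F_{z-}$ by those strictly before $z$. Then

$$H(\Lambda_n)-\mathbb EH(\Lambda_n)=\sum_{z\in\Lambda_n}D_{z,n},\qquad D_{z,n}=\mathbb E[H(\Lambda_n)\mid\mathcal F_z]-\mathbb E[H(\Lambda_n)\mid\mathcal F_{z-}].$$

The term $D_{z,n}$ is the translate by $z$ of $\mathbb E[\Delta(\Lambda_n-z)\mid\mathcal F_0]$. Put $D=\mathbb E[\Delta\mid\mathcal F_0]$, so that $\mathbb E[D\mid\mathcal F_{0-}]=0$.

Let $f$ be the conditional expectation of $D$ given the cells $|u|_\infty\le\rho$. By independence of the cells, $f$ is $\mathcal F_0$-measurable and $\mathbb E[f\mid\mathcal F_{0-}]=0$. The variables $D_{z,n}-f_z$ are therefore orthogonal, and

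$$\|Z_n-U_n(f)\|^2=v^{-1}\sum_{z\in\Lambda_n}\|D_{z,n}-f_z\|^2\to\|D-f\|^2 .$$

The limit holds because the terms are bounded and only $o(v)$ sites lie within any fixed distance of the boundary. Finally $\|D-f\|\to0$ as $\rho\to\infty$. □

**Lemma 5.2** *Suppose that the grains are compact, connected and uniformly bounded. Then the number $H(A)$ of connected components of the union of the grains with germs in the cells of $A$ is stabilizing.*

**Proof:** The variable $\Delta(A)$ is determined by three things: the old and new grains of cell $0$; the finitely many other grains which meet them; and the partition of these other grains into components of the union of the grains from $A\setminus\{0\}$. The partition can only coarsen as $A$ grows. So it is the same for all $A$ containing a sufficiently large random cube.

Moreover $|\Delta(A)|$ is at most twice the number of old and new germs within a fixed distance of the origin. Dominated convergence completes the proof. □

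### 5.2 Proof of Theorem 2.6

By Lemmas 5.1 and 5.2, Theorem 2.4 applies. To pass to total variation we use a standard smoothing argument (compare [18]). For a distribution $\pi$ on $\mathbb Z$, let $\sigma(\pi)$ be the total variation distance between $\pi$ and its translate by one. Write $\pi_n$ and $\pi_n'$ for the two conditional distributions in the theorem. We first show that

$$\mathbb E\sigma(\pi_n)+\mathbb E\sigma(\pi_n')\le Cv^{-1/2}.\tag{10}$$

Let $a$ be the radius of the balls. Choose a point $x$ whose distance from every lattice point differs from $a$. For a small $\delta<a$, all balls centred within $2\delta$ of $x$ cover the same lattice points. Let $G_0$, $G_-$ and $G_+$ be the balls of radius $\delta/4$ about $x-2ae_1$, $x-\delta e_1$ and $x+\delta e_1$. A grain centred in $G_0$ meets every grain centred in $G_-$, and none centred in $G_+$.

Take a cube of cells containing the $3a$-neighbourhood of these three sets. Pack the window with disjoint lattice translates of this cube, of which there are at least a constant multiple of $v$ for large $n$. Call a translate *active* if it holds exactly two germs, one in the translate of $G_0$ and the other in the translate of $G_-\cup G_+$. The number $N$ of active translates is binomial, with a fixed positive success probability.

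Condition on which translates are active, and on all germs except the second germ of each active translate. This determines the data. The second germs fall in $G_-$ or $G_+$ independently and with equal probabilities, and each choice of $G_+$ contributes one extra component. Conditionally, then, $H_n$ is a constant plus a Binomial$(N,\frac12)$ variable.

It follows that $\mathbb E\operatorname{Var}(H_n\mid\mathcal Y_n)\ge\mathbb EN/4$, whence $\Gamma>0$. The value of $\sigma$ for this binomial distribution is its largest atom, which is at most $(N+1)^{-1/2}$. Since $\sigma$ is convex and $\mathbb E(N+1)^{-1}=O(1/v)$, we obtain (10).

Now fix $\varepsilon\in(0,1)$, and let $\kappa$ be uniform on $\{0,\dots,\ell-1\}$ with $\ell=\lceil\varepsilon\sqrt v\rceil$. For any $\pi$ we have $d_{TV}(\pi,\pi*\kappa)\le\ell\,\sigma(\pi)$.

For $A\subseteq\mathbb Z$, the function $h\mapsto\kappa(A-h)$ takes values in $[0,1]$ and changes by at most $1/\ell$ between neighbouring integers. After linear interpolation it is thus $(1/\varepsilon)$-Lipschitz in the variable $v^{-1/2}(h-\mathbb EH_n)$. Writing $\beta_n$ for the distance in Theorem 2.4(ii), we conclude that

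$$d_{TV}(\pi_n,\pi_n')\le\ell\,\sigma(\pi_n)+\ell\,\sigma(\pi_n')+\beta_n/\varepsilon .$$

By (10) and Theorem 2.4(ii), $\limsup\mathbb E\,d_{TV}(\pi_n,\pi_n')\le C\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows. □

## 6 Conclusions

For bounded grains and local data generated by the model, the conditional Boolean model has Gaussian fluctuations at every intensity. Its additive and stabilizing functionals can be simulated, with vanishing error, by perfect simulation in blocks which ignore one another. The same holds for any data of the form described in Section 2.1 which are stable under superposition.

The limits of these results should be noted. Algorithm 2.3 is exact given the block data, but it does not honour the vanishing fraction of data lying in the corridors. It is not a perfect sampler for the whole configuration given all the data. The argument of Lemma 3.1 supplies no rate, so we cannot say how large the blocks must be for a prescribed accuracy. We make no claim for atypical data, for unbounded grains, or for a functional of one part of the window given data from the whole.

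Two further challenges come from [2]. We have treated connectivity as a quantity to be predicted, and not as a constraint to be imposed. The dead leaves model, observed without the arrival times of its leaves, also lies outside our theorem, because the effect of inserting a leaf at a given depth cannot be read from the image. It would be interesting to know whether leaves added on top already provide a rich enough cone.
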